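# Counting Ties: An All-Orders Expansion for Non-Convex Multi-Epoch SGD and Its Sharp Range of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

We turn the formal diagram series for the test loss of SGD into an approximation theorem that survives long training. It covers every data-independent batch schedule and allows non-convex losses. Its small parameter $\varepsilon$ is at most $2\eta/B+1/N$ for learning rate $\eta$, batch size $B$ and $N$ samples, however many epochs are run. If population gradient descent is stable and the losses have bounded derivatives near its path, the renormalized diagrams with fewer than $K$ ties give the expected test or train loss up to
$$(CK\varepsilon)^K+Cd(1+\tau)e^{-c/\varepsilon},$$
where $d$ is the dimension and $\tau$ is the sum of the step sizes. For analytic losses the second term is absent until $\tau\approx1/\varepsilon$. Examples show that the first term and the resulting thresholds in time and dimension are optimal up to constants.

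## 1. Introduction

Stochastic gradient descent (SGD) usually visits each training sample many times, so the noise in one update is correlated with noise far in the past. We ask how accurately the resulting test loss can be predicted after a long run.

*A Space-Time Approach to Analyzing Stochastic Gradient Descent* (Anonymous, n.d.; henceforth ST) answers this question for short runs. Its Theorem 1 writes each Maclaurin coefficient in $\eta$ of the expected test loss as a sum of diagrams. These are trees whose edges count powers of $\eta$ and whose ties join nodes that use the same sample. The identity is formal and has no remainder estimate. After $T$ steps, its terms grow like powers of $\eta T$.

We expand around population gradient descent and **grade diagrams by ties instead of edges**. Each grade contains finitely many diagrams, and the first $K$ grades reproduce ST's series through order $\eta^K$. Our main theorem bounds the truncation error **at every order, under arbitrary data reuse, and without convexity**. Its constants do not depend on the schedule, the number of steps, the sample size or the dimension.

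We also determine **where the expansion can be trusted**. For analytic losses, it holds in every dimension until time $c/\varepsilon$. If $d\le e^{c/\varepsilon}$, it holds until time $e^{c/\varepsilon}$. Beyond this region, up to the constants, it can fail by a fixed amount.

### 1.1. Related Work

Tree expansions of numerical schemes go back to Butcher (1963), expansions of statistics around the population to von Mises (1947), and diagrams for randomly forced dynamics to Wyld (1961). Talay & Tubaro (1990) expand the weak error of schemes driven by independent noise. For SGD, Roberts (2018) computes the leading generalization gap, and ST extends that calculation to all formal orders. The idea of summing chains of Hessians into propagators is proposed in ST and developed by Tenka (2020). We use all of these ideas.

Rigorous long-time expansions mostly concern independent batches. Feng et al. (2020) obtain a time-uniform $O(\eta^2)$ weak error for locally strongly convex sample losses; see also Li & Wang (2022). Dieuleveut et al. (2020) find the leading stationary bias, and Li et al. (2026) find two terms with an $O(\eta^{5/2})$ remainder. Some of these works allow heavier tails than we do. They rely on the Markov property of the iterates, which is lost when one averages over a reused training set.

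For shuffled data, Smith et al. (2021) and Beneventano (2023) identify the leading drift within an epoch, and Emmanouilidis et al. (2026) expand the bias of a perturbed reshuffling scheme to low order. Liu (2026) groups the expected epoch matrix of a quadratic problem by coincidences among sample indices, which is close in spirit to our grading. These results hold the training set fixed. Fan & Wang (2026) treat multi-pass SGD on multi-index models in a high-dimensional limit, a regime complementary to ours. We know of no earlier all-orders, long-time remainder bound for the test loss under general data reuse.

## 2. Background and Notation

### 2.1. A Noisy Backdrop: Tensor Conventions

Let $l_1,\dots,l_N$ be i.i.d. smooth random functions on $\mathbb R^d$ with mean $l$. We assume that derivatives commute with expectation. Write $\xi_n=l_n-l$, and let $\xi$ denote a generic copy. Vectors carry the Euclidean norm, and multilinear maps carry the operator norm. ST's matrix-valued learning rate becomes a scalar after a linear change of coordinates.

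### 2.2. The Recurring Cast: Schedules

A *schedule* is an array of weights $w_{tn}\ge0$, for $0\le t<T$, with step sizes $\eta_t=\sum_nw_{tn}\le1$. From a fixed $\theta_0$, SGD iterates
$$\theta_{t+1}=\theta_t-\sum_nw_{tn}\nabla l_n(\theta_t).$$
Random schedules independent of the data are handled by conditioning.

Put $\tau_t=\sum_{u<t}\eta_u$ and $\tau=\tau_T$. For $u<t$, put $\omega_{tu}=e^{-(\tau_t-\tau_{u+1})}$. The *exposure* is the largest discounted weight that one sample ever receives:
$$\varepsilon=\max_{n,\;t\le T}\ \sum_{u<t}w_{un}\,\omega_{tu}.\tag{1}$$
Since $\eta_u\le1$, the total discounted weight satisfies
$$\sum_{u<t}\eta_u\omega_{tu}\le e\int_0^{\tau_t}e^{-(\tau_t-x)}dx<3.\tag{2}$$

An *$M$-epoch schedule* has constant step size $\eta$, and each epoch partitions the samples arbitrarily into batches of size $B$.

**Proposition 1.** *Every $M$-epoch schedule has $\varepsilon\le2\eta/B+1/N$.*

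We track an observable $S=s+\sum_nw_{Tn}\xi_n$. Here $s$ is deterministic, and the extra weights $w_{Tn}$ are either all $0$ or all $1/N$. With $s=l$, these choices give the **test loss** and the **train loss**.

### 2.3. The Steady Script: The Mean Path

The *mean path* is $\bar\theta_{t+1}=\bar\theta_t-\eta_t\nabla l(\bar\theta_t)$, with $\bar\theta_0=\theta_0$. Let $H_t=\nabla^2l(\bar\theta_t)$, and define the *propagator*
$$G_{tu}=(I-\eta_{t-1}H_{t-1})\cdots(I-\eta_{u+1}H_{u+1}),\qquad G_{u+1,u}=I.$$

Fix $\Lambda\ge1$ and an integer $K_*\ge1$. The *tube* is the union of the closed balls of radius $1/\Lambda$ around the points $\bar\theta_t$. We make three assumptions.

- **(A1) Stability.** $\|G_{tu}\|\le\Lambda\omega_{tu}$ for $u<t\le T$.
- **(A2) Regularity.** Almost surely, $\|\nabla^qf\|\le\Lambda^qq!$ on the tube. This is required for $f\in\{s,\xi_n\}$ with $1\le q\le2K_*+1$, and for $f=l$ with $2\le q\le2K_*+1$.
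- **(A3) Bounded observable.** Almost surely, $|S(\theta_T)-S(\bar\theta_T)|\le\Lambda$.

We call the problem *analytic* if (A2) holds at all orders with one $\Lambda$.

Assumption (A1) concerns only the population loss along one deterministic path. Suppose that $\|H_t\|\le L$, that $\eta_t\le1/L$, and that $H_t\succeq I$ except on steps of total size at most $\tau^\circ$. Then (A1) holds with $\Lambda=e^{(L+1)\tau^\circ}$, for every $T$. The path may therefore cross a non-convex region before settling near a nondegenerate local minimum. The normalization $H_t\succeq I$ is a choice of time unit. Individual losses may be non-convex even at the minimum.

## 3. Renormalized Diagram Calculus for SGD

### 3.1. Role of Ties

Insert a coupling $z$ in front of the noise:
$$\theta^z_{t+1}=\theta^z_t-\eta_t\nabla l(\theta_t^z)-z\sum_nw_{tn}\nabla\xi_n(\theta_t^z),\qquad S^z=s+z\sum_nw_{Tn}\xi_n.\tag{3}$$
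Then $z=0$ gives the mean path and $z=1$ gives SGD. Let $F_j$ be the Maclaurin coefficient of $z^j$ in $S^z(\theta_T^z)-S^z(\bar\theta_T)$.

A *tree* is a rooted tree with ordered children, in which each node is a *mean node* or a *noise node*. The root has at least one child, and every non-root mean node has at least two. In particular, all leaves are noise nodes. A *history* assigns a time $t_v\ge0$ to each node, with the root at $T$ and each child strictly earlier than its parent.

Given a history, contract the following tensors along the tree. Here $q$ is the number of children of the node.

- A non-root node carries the vector-valued form $-\nabla^{q+1}f(\bar\theta_{t_v})/q!$, where $f=l$ at a mean node and $f=\xi$ at a noise node.
- The root carries $\nabla^qf(\bar\theta_T)/q!$, where $f=s$ at a mean root and $f=\xi$ at a noise root.
- An edge from time $u$ to time $t$ carries $G_{tu}$.

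A *diagram* $D$ is a tree together with a partition $\pi$ of its noise nodes into blocks of size at least two. Let $U_D(\mathbf t)$ be the contraction above, with the noise tensors in each block replaced by their joint cumulant. Data reuse enters through the *overlaps*
$$Q(t_1,\dots,t_m)=\sum_nw_{t_1n}\cdots w_{t_mn}.$$
The *value* of $D$ is
$$\operatorname{val}(D)=\sum_{\text{histories }\mathbf t}U_D(\mathbf t)\prod_{v\text{ non-root mean}}\eta_{t_v}\prod_{b\in\pi}Q(t_v:v\in b).\tag{4}$$

**Key Lemma 1.** *For $1\le j\le2K_*$, $\mathbb EF_j$ is the sum of the values of all diagrams with $j$ noise nodes.*

A diagram with $j$ noise nodes has $k=j-|\pi|$ *ties*. Since no block is a singleton,
$$k+1\le j\le2k.\tag{5}$$
Let $\mathcal L_0=s(\bar\theta_T)$, and let $\mathcal L_k$ be the sum of the values of the finitely many diagrams with $k$ ties.

### 3.2. Recipe for the Loss at Long Times

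Write
$$\operatorname{Err}_K=\Big|\,\mathbb ES(\theta_T)-\sum_{k<K}\mathcal L_k\Big|.$$

**Theorem 1.** *There are $C,c>0$, depending only on $\Lambda$, with the following property. Assume (A1)–(A3) and $K_*\le c/\varepsilon$. Then, for every $1\le K\le K_*$, we have $|\mathcal L_K|\le(CK\varepsilon)^K$ and*
$$\operatorname{Err}_K\le(CK\varepsilon)^K+C\,d\,(1+\tau)\,e^{-c/\varepsilon}.\tag{6}$$
*The last term may be deleted in either of two cases:*

*(i) $\tau\le K_*$.*

*(ii) The tube and, almost surely, all iterates lie in a convex set of diameter at most $\Lambda$, on which the bounds of (A2) hold and $I\preceq\nabla^2l_n\preceq(\max_t\eta_t)^{-1}I$.*

This expansion contains ST's series. Take the test loss, and let all weights be proportional to $\eta$. Every noise node then contributes a factor of $\eta$, so $\sum_jF_j$ is a regrouping of the formal series in $\eta$. By (5), diagrams with at least $K$ ties are $O(\eta^{K+1})$. Hence $\sum_{k<K}\mathcal L_k$ has the test loss's Maclaurin coefficients through order $\eta^K$.

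**Corollary 1.** *Consider an analytic problem satisfying (A1) and (A3). With new constants depending only on $\Lambda$, suppose that*
$$\tau\le c/\varepsilon\qquad\text{or}\qquad d(1+\tau)\le e^{c/\varepsilon}.\tag{7}$$
*Then $\operatorname{Err}_K\le(CK\varepsilon)^K$ for all $1\le K\le c/\varepsilon$. For $M$-epoch schedules, under any shuffling, this is at most $\big(CK(2\eta/B+1/N)\big)^K$.*

### 3.3. Limits of the Recipe

**Theorem 2.** *There is an absolute $\Lambda$ for which analytic problems satisfying (A1) and (A3) exist as follows.*

*(a) **Order.** For every $M$-epoch schedule with $\tau\ge1$ and every $1\le K\le1/(18\varepsilon)$, some one-dimensional loss and observable have $\operatorname{Err}_K\ge(K\varepsilon/50)^K$.*

*(b) **Time.** For every large integer $m$, a one-dimensional test loss with $\varepsilon=1/m$ has $\operatorname{Err}_K\ge1/4$ whenever $\tau\ge3\cdot16^m$.*

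*(c) **Dimension.** For every large $N$, a clipped test loss with $1/N\le\varepsilon\le2/N$ and $d=4^N$ has $\operatorname{Err}_K\ge1/4$ whenever $\tau\ge N+1$.*

*Parts (b) and (c) hold for all $1\le K\le c/\varepsilon$.*

Adding noiseless quadratic coordinates extends the examples to all larger dimensions. Up to constants, (b) and (c) therefore cover the complement of (7).

The two failures have different causes. In (b), a rare run of samples pushes SGD out of its basin. In (c), the training set creates an unstable direction that the population loss does not have.

## 4. Consequences and Applications

In this section we assume the hypotheses of Theorem 1 with $s=l$ and $K_*\ge2$. We also assume case (i), case (ii), or $d(1+\tau)\le e^{c/(2\varepsilon)}$. Implied constants depend only on $\Lambda$.

### 4.1. Test Loss and Overfitting

Set $V_{uu'}=\mathbb E[\nabla\xi(\bar\theta_u)\nabla\xi(\bar\theta_{u'})^\top]$ and $v_t=G_{Tt}^\top\nabla l(\bar\theta_T)$. Let
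$$\Sigma_t=\sum_{u,u'<t}Q(u,u')\,G_{tu}V_{uu'}G_{tu'}^\top .$$

| Diagram | Value |
|---|---|
| ○[●, ●] | $\frac12\operatorname{tr}(H_T\Sigma_T)$ |
| ○[○[●, ●]] | $-\frac12\sum_{t<T}\eta_t\nabla^3l(\bar\theta_t)[v_t,\Sigma_t]$ |
| ○[●[●]] | $\sum_{u<t<T}Q(t,u)\,\mathbb E\,\nabla^2\xi(\bar\theta_t)[v_t,G_{tu}\nabla\xi(\bar\theta_u)]$ |
| ●[●] (train loss only) | $-\frac1N\sum_{t<T}\eta_t\operatorname{tr}(G_{Tt}V_{tT})$ |

*Table 1.* All diagrams with one tie. Brackets list children, ○ is a mean node, and the two noise nodes ● are tied.

**Corollary 2.** *The expected test loss is $l(\bar\theta_T)$ plus the first three rows of Table 1, up to $O(\varepsilon^2)$. The expected test loss minus the expected train loss is*
$$\frac1N\sum_{t<T}\eta_t\operatorname{tr}(G_{Tt}V_{tT})+O(\varepsilon^2).$$

For small $\tau$, the sum reduces to the term $\tau\operatorname{tr}(V_{00})/N$ of Roberts (2018). At every $\tau$, it depends on the schedule only through the step sizes.

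### 4.2. Epochs and Shuffling

Run an $M$-epoch schedule from a local minimum $\theta_0$ of $l$ whose Hessian has eigenvalues $\lambda_i\in[1,1/\eta]$. Let $V_i$ be the variance of the gradient noise along the $i$th eigenvector. For an eigenvalue $\lambda$, put
$$R=(1-\eta\lambda)^{N/B},\qquad\gamma=\frac NB\cdot\frac{\eta\lambda}{2-\eta\lambda}.$$

**Corollary 3.** *We have $\mathbb El(\theta_T)-l(\theta_0)=\frac1{2N}\sum_i\frac{V_i}{\lambda_i}\varphi(\lambda_i)+O\big((\eta/B+1/N)^2\big)$, where $\varphi$ depends on the shuffling scheme. Repeating one order gives*
$$\varphi=\gamma\,\frac{1+R}{1-R}\,(1-R^M)^2,$$
*and no scheme gives more. Independent uniform reshuffling gives*
$$\varphi=(1-R^M)^2+\Big(\gamma-\frac{1-R}{1+R}\Big)(1-R^{2M}).$$

Let $\eta\to0$ and $\eta\lambda N/B\to x>0$, and let $M\to\infty$ within the permitted range. The two values tend to $\frac x2\coth\frac x2$ and $1+\frac x2-\tanh\frac x2$. Their difference is
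$$\big(1-\tanh\tfrac x2\big)\big(\tfrac x2\coth\tfrac x2-1\big)>0.$$
So, for nonzero gradient noise, shuffling changes the test loss by order $1/N$, while the error is $O(N^{-2})$. ST's Corollary 2 shows that shuffling is invisible at order $\eta^2$. Once an epoch lasts a time of order one, **shuffling affects the leading term of the excess loss**.

## 5. Conclusion

Grading by ties turns ST's formal identity into an approximation with **optimal error at each order** and an **optimal range of validity**, both up to constants.

The quantitative statement needs more than the formal one does. The derivatives of the noise must be bounded near the mean path, and long runs require that path to be stable. Heavy tails and long-time drift along manifolds of minima remain outside the theorem.

## References

Anonymous. A space-time approach to analyzing stochastic gradient descent. Manuscript, n.d.

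Beneventano, P. On the trajectories of SGD without replacement. arXiv:2312.16143, 2023.

Butcher, J. Coefficients for the study of Runge–Kutta integration processes. *J. Austral. Math. Soc.*, 1963.

Dieuleveut, A., Durmus, A., and Bach, F. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.

Emmanouilidis, K., Vlatakis-Gkaragkounis, E.-V., and Vidal, R. Shuffling the data, stretching the step-size: sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.

Fan, Z. and Wang, L. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.

Feng, Y., Gao, T., Li, L., Liu, J.-G., and Lu, Y. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. *Commun. Math. Sci.*, 2020.

Hairer, E., Lubich, C., and Wanner, G. *Geometric Numerical Integration*. Springer, 2006.

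Kushner, H. and Yin, G. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

Leonov, V. and Shiryaev, A. On a method of calculation of semi-invariants. *Theory Probab. Appl.*, 1959.

Li, J., Lou, Z., Richter, S., and Wu, W. B. Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894, 2026.

Li, L. and Wang, Y. On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922, 2022.

Liu, X. Why and when does random reshuffling beat SGD? arXiv:2612.12053, 2026.

Roberts, D. SGD implicitly regularizes generalization error. *NeurIPS Workshop*, 2018.

Smith, S., Dherin, B., Barrett, D., and De, S. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

Talay, D. and Tubaro, L. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, 1990.

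Tenka, S. *A Perturbative Analysis of Stochastic Descent*. S.M. thesis, MIT, 2020.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

von Mises, R. On the asymptotic distribution of differentiable statistical functions. *Ann. Math. Statist.*, 1947.

Wyld, H. Formulation of the theory of turbulence in an incompressible fluid. *Ann. Phys.*, 1961.

## A. Derivation of the Diagram Rules

In the appendices, $C$ may change from line to line. All constants depend only on $\Lambda$, and we discard the null set on which (A2) or (A3) fails.

### A.1. Proof of Key Lemma 1

Put $x_t(z)=\theta_t^z-\bar\theta_t$, with Maclaurin coefficients $x_t^{(j)}$. Taylor expansion of (3) at $\bar\theta_t$ gives, as formal series in $z$,
$$x_{t+1}=(I-\eta_tH_t)x_t-\eta_t\sum_{q\ge2}\frac{\nabla^{q+1}l\,[x_t^{\otimes q}]}{q!}-z\sum_nw_{tn}\sum_{q\ge0}\frac{\nabla^{q+1}\xi_n[x_t^{\otimes q}]}{q!}.\tag{8}$$
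Thus $x_t$ is the sum over $u<t$ of $G_{tu}$ applied to the last two terms at time $u$. The $z^j$ coefficient of those terms involves only the $x_u^{(i)}$ with $i<j$.

By induction, $x_t^{(j)}$ is a sum over trees with $j$ noise nodes whose root sits at time $t$, has one child, and carries the identity map. The sum runs over histories and over sample labels $n_v$ for the noise nodes. A noise node uses $\xi_{n_v}$ and has weight $w_{t_vn_v}$. A non-root mean node has weight $\eta_{t_v}$. Substituting into the Taylor series of $S^z$ gives the same description of $F_j$, with the roots of Section 3.1.

The expectation of a product is the sum, over partitions of its factors, of products of joint cumulants (Leonov & Shiryaev, 1959). Singleton blocks vanish because $\xi$ is centered. By independence, any other block vanishes unless all its labels agree. Summing the common label of each block produces the overlaps in (4). ∎

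### A.2. Each Tie Costs One Factor of $\varepsilon$

A tree with $j$ noise nodes has at most $j$ leaves. It therefore has fewer than $j$ non-root mean nodes, and at most $2j$ nodes in all. There are at most $4^i$ ordered rooted trees on $i$ nodes, so there are at most $C^j$ trees with $j$ noise nodes.

Call a tree *admissible* if it uses only derivatives covered by (A2). We also allow its root to be a mean node at any time $t\le T$ carrying any deterministic multilinear map of norm at most one.

**Lemma 2.** *On an admissible tree with $j$ noise nodes, the diagrams with $k$ ties satisfy $\sum_D|\operatorname{val}(D)|\le C^j(j\varepsilon)^k$.*

*Proof. Tensors.* A node with $q$ children has norm at most $(2\Lambda)^{q+1}$. By (A1), the contraction with any realizations of $\xi$ at the noise nodes has size at most
$$C^j\prod_{\text{edges}}\omega.\tag{9}$$

A joint cumulant on a block $b$ is a sum, over partitions $\sigma$ of $b$, of products of moments with coefficients $\pm(|\sigma|-1)!$. The absolute coefficients sum to at most the number of ordered partitions of $b$, which is at most $2^{|b|}|b|!$. After expanding all blocks, each term is the expectation of a contraction with independent copies of $\xi$ on the different parts. So (9) applies to each term, with no dependence on $d$:
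$$|U_D(\mathbf t)|\le C^j\prod_{b\in\pi}|b|!\prod_{\text{edges}}\omega.$$

*Histories.* For any partition $\pi$ into $j-k$ blocks, singletons allowed, we claim that
$$\sum_{\mathbf t}\ \prod_{\text{edges}}\omega\prod_{v\text{ non-root mean}}\eta_{t_v}\prod_{b\in\pi}Q(t_v:v\in b)\le3^{2j}\varepsilon^k.\tag{10}$$
Write each overlap as a sum over one label. List the nodes with parents before children, and call the first node of each block its *leader*. Sum out the nodes in reverse order.

When a node is reached, its children have been removed, so its time occurs only in its own weight and its parent edge. When a leader is reached, its label likewise occurs nowhere else. The contributions are as follows.

- A non-root mean node gives at most $3$, by (2).
- A non-root leader, summed over its time and label, gives at most $3$, by (2).
- Each of the $k$ other noise nodes, summed over its time with its label fixed, gives at most $\varepsilon$, by (1).
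- The root gives at most $1$.

This proves (10).

*Partitions.* Partitions of $j$ objects into $j-k$ internally ordered blocks are counted by a Lah number:
$$\sum_{|\pi|=j-k}\ \prod_{b\in\pi}|b|!=\frac{j!}{(j-k)!}\binom{j-1}{k}\le2^jj^k.$$
Combining the three estimates proves the lemma. ∎

Summing over trees and over $j\le2k$ gives $|\mathcal L_k|\le(C_0k\varepsilon)^k$ for $1\le k\le K_*$. Consecutive bounds have ratio at most $eC_0(k+1)\varepsilon$. Hence, if $K_*\varepsilon\le1/(2eC_0)$,
$$\sum_{k=K}^{K_*}|\mathcal L_k|\le2(C_0K\varepsilon)^K.\tag{11}$$

Applying (9) and (10) with singleton blocks gives deterministic bounds. For some $C_1\ge1$ and all $1\le j\le2K_*$,
$$|x_t^{(j)}|\le C_1^j,\qquad|F_j|\le C_1^j,\qquad|x_{t+1}^{(j)}-x_t^{(j)}|\le C_1^j\eta_t.\tag{12}$$
For the last bound, the increment is $-\eta_tH_tx_t^{(j)}$ plus the histories whose root has its child at time $t$. That child has total weight $\eta_t$.

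## B. Derivation of the Remainder Bound

We build an approximate trajectory from the trees, bound its defect, and propagate that defect. This strategy is familiar from backward error analysis (Hairer et al., 2006). Fix $K\le K_*$, and define
$$\tilde x_t=\sum_{j=1}^{2K}x_t^{(j)},\qquad\rho_t=\max_{1\le j\le2K}|x_t^{(j)}|^{1/j}.$$
From now on, $x_t=\theta_t-\bar\theta_t$ is the true displacement and $y_t=x_t-\tilde x_t$ is the error.

### B.1. The Approximate Trajectory Is Small

**Lemma 3.** *For $p\ge2K$, we have $\mathbb E\rho_t^p\le(C_2p\varepsilon)^{p/2}$. For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, if $K\varepsilon\le c_\delta$, the event $\mathcal A=\{\rho_t\le2\delta\text{ for all }t\le T\}$ satisfies*
$$\mathbb P(\mathcal A^c)\le(1+\tau)e^{-c_\delta/\varepsilon}.$$

*Proof.* Let $j\le2K$ and $m\ge1$. The quantity $|x_t^{(j)}|^{2m}$ is a sum over trees with $i=2mj$ noise nodes. Their root carries the norm-one form $\langle v_1,v_2\rangle\cdots\langle v_{2m-1},v_{2m}\rangle$, and each of its $2m$ branches has $j$ noise nodes. Every non-root node has at most $2K$ children, so these trees are admissible for every $m$.

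The expectation is a sum of diagrams as in Section A.1, each with at least $i/2$ ties. Lemma 2, when $i\varepsilon\le1$, and (12), when $i\varepsilon>1$, give
$$\mathbb E|x_t^{(j)}|^{2m}\le(Cmj\varepsilon)^{mj}.$$
Take $m=\lceil p/(2j)\rceil$, so that $p\le2mj\le3p$. Jensen's inequality gives $\mathbb E|x_t^{(j)}|^{p/j}\le(Cp\varepsilon)^{p/2}$. Summing over the $2K\le2^p$ values of $j$ proves the moment bound.

Now let $p=\delta^2/(e^2C_2\varepsilon)$, which is at least $2K$ when $K\varepsilon$ is small. Markov's inequality gives $\mathbb P(\rho_t>\delta)\le e^{-p}$.

Set $h=(\delta/C_1)^{2K}$. In each interval $[ih,(i+1)h)$, select the first index $u$, if any, for which $\tau_u$ lies in it. This selects at most $1+\tau/h$ indices. If $\rho_u\le\delta$ at a selected index, then (12) gives $|x_t^{(j)}|\le\delta^j+C_1^jh\le2\delta^j$ throughout its interval. Therefore
$$\mathbb P(\mathcal A^c)\le(1+\tau)(C_1/\delta)^{2K}e^{-p}\le(1+\tau)e^{-p/2}$$
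when $K\varepsilon$ is small enough. ∎

### B.2. Its Defect Is of High Order

The true displacement obeys $x_{t+1}=x_t-\Phi_t(x_t)$, where
$$\Phi_t(x)=\eta_t\big(\nabla l(\bar\theta_t+x)-\nabla l(\bar\theta_t)\big)+\sum_nw_{tn}\nabla\xi_n(\bar\theta_t+x).$$
Define the defect $f_t=\tilde x_{t+1}-\tilde x_t+\Phi_t(\tilde x_t)$. Then $y_0=0$ and
$$y_{t+1}=y_t-\big(\Phi_t(x_t)-\Phi_t(\tilde x_t)\big)-f_t.\tag{13}$$

**Lemma 4.** *There are constants $r_0\in(0,1/(2\Lambda)]$ and $C_3$ such that $\rho_t\le r_0$ implies $|\tilde x_t|\le2\rho_t$ and, for $t<T$, $|f_t|\le\eta_t(C_3\rho_t)^{2K}$. Likewise, $\rho_T\le r_0$ implies*
$$\Big|S(\bar\theta_T+\tilde x_T)-S(\bar\theta_T)-\sum_{j=1}^{2K}F_j\Big|\le(C_3\rho_T)^{2K}.$$

*Proof.* Write $\rho=\rho_t$. We have $|\tilde x_t|\le\sum_{j\ge1}\rho^j\le2\rho\le1/\Lambda$.

Replace $\Phi_t$ by its Taylor polynomial of degree $2K$ at $0$. By (A2), both its top term and the remainder after degree $2K-1$ are at most $\eta_t(C\rho)^{2K}$ at $\tilde x_t$. The replacement therefore costs at most $2\eta_t(C\rho)^{2K}$.

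In this polynomial, multiply the noise part by $z$ and substitute $x=\sum_{j\le2K}z^jx_t^{(j)}$. The result has no constant term. By (8), its $z^j$ coefficient is $x_t^{(j)}-x_{t+1}^{(j)}$ for $j\le2K$. At $z=1$, these terms cancel $\tilde x_{t+1}-\tilde x_t$.

It remains to bound the coefficients of degree $i>2K$. The $q$-linear term of either part has norm at most $\eta_t(2\Lambda)^{q+1}$, and $i$ has $\binom{i-1}{q-1}$ compositions into $q$ positive parts. So the mean part contributes at most
$$\eta_t\sum_{q=1}^i(2\Lambda)^{q+1}\binom{i-1}{q-1}\rho^i\le\eta_t(C\rho)^i.$$
The noise part has an extra factor $z$ and contributes at most $\eta_t(C\rho)^{i-1}$. Choose $r_0$ so that $Cr_0\le1/2$, and sum over $i>2K$.

The same argument applies to $S^z(\bar\theta_T+x)-S^z(\bar\theta_T)$, whose first $2K$ coefficients are the $F_j$. ∎

Let $\Delta=S(\theta_T)-S(\bar\theta_T)-\sum_{j=1}^{2K}F_j$. By (A3) and (12), we always have $|\Delta|\le C^K$. If $\rho_T\le r_0$ and the bounds of (A2) hold on the segment from $\theta_T$ to $\bar\theta_T+\tilde x_T$, then
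$$|\Delta|\le C|y_T|+(C_3\rho_T)^{2K}.\tag{14}$$

By Key Lemma 1 and (5), $\sum_{j\le2K}\mathbb EF_j$ includes every diagram with fewer than $K$ ties. By Lemma 2, its other diagrams total at most $(CK\varepsilon)^K$ when $2K\varepsilon\le1$. Since $\mathbb ES(\bar\theta_T)=\mathcal L_0$,
$$\operatorname{Err}_K\le\mathbb E|\Delta|+(CK\varepsilon)^K.\tag{15}$$

It remains to control $y_T$. We will fix $\delta\le\min\{r_0/2,\,1/(5\Lambda),\,1/(2C_3)\}$ small in terms of $\Lambda$, and choose the constant $c$ of Theorem 1 afterwards. On $\mathcal A$ we have $|\tilde x_t|\le4\delta$. Thus $|y_t|\le\delta$ implies $|x_t|\le5\delta\le1/\Lambda$.

### B.3. Proof of the General Bound (6)

A single batch may have Hessian noise large enough to destroy contraction. We show that its discounted average is small, and then sum by parts, as in averaging arguments for stochastic approximation (Kushner & Yin, 2003). Put
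$$X_t=\sum_nw_{tn}\nabla^2\xi_n(\bar\theta_t),\qquad Y_t=\sum_{u<t}G_{tu}X_u.$$

*Concentration.* We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3, applied to self-adjoint dilations). It states that independent centered $d\times d$ matrices with $\|Z_n\|\le b_n$ satisfy
$$\mathbb P\Big(\Big\|\sum_nZ_n\Big\|\ge\delta\Big)\le2d\exp\Big(-\frac{\delta^2}{8\sum_nb_n^2}\Big).$$

Grouped by sample, $Y_t$ is such a sum, with $b_n=2\Lambda^3\sum_{u<t}w_{un}\omega_{tu}$. By (1) and (2), $\sum_nb_n^2\le12\Lambda^6\varepsilon$ and $\|Y_t\|\le6\Lambda^3$. Also, $Y_{t+1}-Y_t=X_t-\eta_tH_tY_t$ has norm at most $C\eta_t$.

Select indices as in Lemma 3, now with spacing $\delta/C$. A union bound shows that $\mathcal B=\{\|Y_t\|\le2\delta\text{ for all }t\le T\}$ satisfies
$$\mathbb P(\mathcal B^c)\le2d\,(1+C\tau/\delta)\,e^{-\delta^2/(96\Lambda^6\varepsilon)}.\tag{16}$$

*Stability.* Work on $\mathcal A\cap\mathcal B$, and suppose that $|y_u|\le\delta$ for all $u<t$. By (A2), the Hessians are Lipschitz on each ball of the tube. So, for $u<t$, (13) reads
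$$y_{u+1}=(I-\eta_uH_u)y_u-X_uy_u+g_u,\qquad|g_u|\le C\delta\eta_u|y_u|+|f_u|.$$
In particular, $|y_{u+1}-y_u|\le C\eta_u|y_u|+|f_u|$, and
$$y_t=\sum_{u<t}G_{tu}(g_u-X_uy_u).$$

We have $G_{tu}X_u=G_{tu}Y_{u+1}-G_{t,u-1}Y_u$, where the last term is zero for $u=0$. Hence
$$\sum_{u<t}G_{tu}X_uy_u=Y_ty_{t-1}-\sum_{u<t-1}G_{tu}Y_{u+1}(y_{u+1}-y_u).$$
Combining these formulas with (A1) gives
$$|y_t|\le2\delta|y_{t-1}|+C_4\delta\sum_{u<t}\omega_{tu}\eta_u|y_u|+C_4\sum_{u<t}\omega_{tu}\eta_u(C_3\rho_u)^{2K},\tag{17}$$
where $C_4$ does not depend on $\delta$.

Choose $\delta$ so that $(2+3C_4)\delta\le1/2$ and $3C_4(2C_3\delta)^2\le\delta/2$. Then (2) and (17) give $|y_t|\le\delta$. By induction, this bound and (17) hold on $\mathcal A\cap\mathcal B$ for all $t$.

*Expectation.* Let $\mu=\max_t\mathbb E[|y_t|\mathbf 1_{\mathcal A\cap\mathcal B}]$. Take expectations in (17), and use Lemma 3 with $p=2K$:
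$$\mu\le\mu/2+(CK\varepsilon)^K.$$
With (14), this yields
$$\mathbb E|\Delta|\le(CK\varepsilon)^K+C^K\big(\mathbb P(\mathcal A^c)+\mathbb P(\mathcal B^c)\big).$$
By Lemma 3 and (16), the two probabilities sum to at most $Cd(1+\tau)e^{-c'/\varepsilon}$ for some $c'>0$. Choose $c\le c'/2$ so small that $K\le c/\varepsilon$ implies $C^K\le e^{c'/(2\varepsilon)}$. Now (15) proves (6). ∎

### B.4. Proof of Case (i)

First take $K=K_*$, so that $\tau\le K$, and work on $\mathcal A$ alone. The map $\Phi_u$ is $4\Lambda^2\eta_u$-Lipschitz on $\{|x|\le1/\Lambda\}$. If $|y_u|\le\delta$ for all $u<t$, then (13) gives
$$|y_t|\le e^{4\Lambda^2K}\sum_{u<t}\eta_u(C_3\rho_u)^{2K}\le Ke^{4\Lambda^2K}(2C_3\delta)^{2K}\le(C\delta^2)^K.$$
Here $C$ does not depend on $\delta$. For small $\delta$ the right side is at most $\delta$, so the induction closes.

Taking expectations in the first inequality gives $\mathbb E[|y_T|\mathbf 1_{\mathcal A}]\le(CK\varepsilon)^K$. Therefore
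$$\mathbb E|\Delta|\le(CK\varepsilon)^K+C^K(1+K)e^{-c_\delta/\varepsilon}.$$
The second term is absorbed into the first by the elementary inequality
$$e^{-a/\varepsilon}\le K!\,(\varepsilon/a)^K\le(K\varepsilon/a)^K\qquad(a>0).\tag{18}$$
This proves the claim for $K=K_*$. For smaller $K$, add the omitted $\mathcal L_k$ using (11). Also $(CK_*\varepsilon)^{K_*}\le(CK\varepsilon)^K$, since $(Ck\varepsilon)^k$ decreases on $k\le c/\varepsilon$ when $c$ is small. ∎

### B.5. Proof of Case (ii)

If $\rho_t\le r_0$, both $\theta_t$ and $\bar\theta_t+\tilde x_t$ lie in the convex set. Then $\Phi_t(x_t)-\Phi_t(\tilde x_t)=\hat Hy_t$ for a symmetric matrix with $\eta_tI\preceq\hat H\preceq I$. Hence
$$|y_{t+1}|\le(1-\eta_t)|y_t|+\eta_t(C\rho_t)^{2K}.\tag{19}$$

At every time, the hypotheses and (12) give $|y_t|\le C^K$ and $|y_{t+1}-y_t|\le C^K\eta_t$. So (19) also holds when $\rho_t>r_0$, with a larger $C$.

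Iterating (19) and using (2) and Lemma 3 gives $\mathbb E|y_T|\le(CK\varepsilon)^K$. Since $|\Delta|\le C^K$, inequality (14) likewise extends to $\rho_T>r_0$ with a larger constant. Now (15) finishes the proof of Theorem 1. ∎

## C. Landscapes That Attain the Limits

We prove Theorem 2. In each example, $\theta_0=0$, the mean path is constant, $H_t=I$, and $w_{Tn}=0$. Thus (A1) holds and $\mathcal L_0=s(0)=0$. The symbols $\sigma$ denote independent uniform signs. In (b) and (c), inequality (11) shows that every truncation with $K\le c/\varepsilon$ is $O(\varepsilon)$.

**(a)** Take $l=\theta^2/2$, $\xi_n=-\sigma_n\theta$ and $s=\theta^{2K}$. Cauchy's estimate gives (A2) at all orders with $\Lambda=2$, and $|\theta_T|\le1$ gives (A3). A nonzero diagram must have $2K$ children at its root, and hence at least $K$ ties. So $\operatorname{Err}_K=\mathbb E\theta_T^{2K}$.

Here $\theta_T=\sum_na_n\sigma_n$, with $a_n=\sum_{t<T}w_{tn}(1-\eta)^{T-1-t}\le\varepsilon$. Since $\sum_na_n\ge1-e^{-1}$, we have $\sum_na_n^2\ge1/(3N)$. Keeping only equal-time terms in the squares gives
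$$\sum_na_n^2\ge\frac\eta B\cdot\frac{1-(1-\eta)^{2T}}{2-\eta}\ge\frac\eta{3B}.$$
By Proposition 1, $\sum_na_n^2\ge\varepsilon/9$.

All terms in the expansion of $\mathbb E\theta_T^{2K}$ are nonnegative. Keeping those with $K$ distinct indices, each appearing twice, gives
$$\mathbb E\theta_T^{2K}\ge(2K-1)!!\,(\varepsilon/9-K\varepsilon^2)^K\ge K!\,(\varepsilon/18)^K\ge(K\varepsilon/50)^K.$$

**(b)** Choose a bounded, smooth, even $l$ such that $l=\theta^2/2$ on $[-1,1]$, $l'=-1$ on $[2,3]$, $l'\le0$ on $[3,\infty)$, and $l(3)\le-1$. Let $\psi\ge0$ be smooth and even, equal to $1$ on $[-2,2]$ and to $0$ outside $(-3,3)$. Put
$$A=1+\max_{[-2,2]}|l'|,\qquad\xi_n(\theta)=-A\sigma_n\int_0^\theta\psi.$$
Near $0$ these functions are fixed polynomials, so the problem with $s=l$ is analytic. Run one pass with $B=1$ and $\eta=1/m$. Then $\varepsilon=1/m$.

The set $\{|\theta|\ge3\}$ is absorbing, and $l\le-1$ there. Outside it, a sample whose sign points away from $0$ increases $|\theta|$ by at least $1/m$. So, given the past, each block of $3m$ steps ends in the absorbing set with probability at least $8^{-m}$. After $16^m$ blocks, the probability of not being absorbed is at most $e^{-2^m}$. Thus $\mathbb El(\theta_T)\le-1+o(1)$.

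**(c)** In dimension $d=4^N$, take
$$l=\tfrac12|\theta|^2,\qquad\xi_n=-\sum_{i=1}^d\sigma_{ni}\big(\theta_i^2+2^{-N}\theta_i\big),\qquad s=\min\{l,\tfrac12\}.$$
We have $|\nabla\xi_n|\le2|\theta|+1$ and $\|\nabla^2\xi_n\|=2$, so the hypotheses hold with $\Lambda=3$. Run full-batch descent with $\eta=1$. Then $1/N\le\varepsilon\le2/N$.

With probability at least $1-e^{-2^N}$, some coordinate $i$ has $\sigma_{ni}=1$ for all $n$. That coordinate obeys $\theta_{t+1,i}=2\theta_{t,i}+2^{-N}$. Hence $\theta_{T,i}=2^{-N}(2^T-1)\ge1$ for $T\ge N+1$, and $\mathbb Es(\theta_T)\ge\frac12-o(1)$. ∎

## D. Derivations of the Remaining Results

**Proposition 1.** Fix a sample and a time $t$. The epoch containing step $t-1$ and the preceding epoch each contribute at most $\eta/B$ to (1). Each earlier use is followed by $i$ complete epochs, for distinct $i\ge1$. These uses contribute at most $\frac\eta B\sum_{i\ge1}e^{-i\eta N/B}\le1/N$. ∎

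**Corollary 1.** Take $K_*=\lfloor c/\varepsilon\rfloor$ in Theorem 1. If $\tau\le K_*$, use case (i). If $d(1+\tau)\le e^{c/(2\varepsilon)}$, absorb the last term of (6) using (18). Halving $c$ gives the statement. ∎

**Corollary 2.** By (5), a one-tie diagram has exactly two noise nodes, and Table 1 lists all such trees. Their values follow from (4), with $Q(T,t)=\eta_t/N$ in the last row. Apply Theorem 1 with $K=2$ to the test loss and to the train loss. ∎

**Corollary 3.** At a minimum, $v_t=0$, so only the first row of Table 1 contributes to the test loss. Diagonalizing the Hessian gives the stated formula with
$$\varphi(\lambda)=N\lambda^2\,\mathbb E|a|^2,\qquad a_n=\sum_{t<T}w_{tn}(1-\eta\lambda)^{T-1-t},$$
where the expectation is over the schedule.

Split by epochs: $a=\sum_{i=0}^{M-1}R^i\alpha^{(i)}$. Each $\alpha^{(i)}$ is a permutation of one vector $\alpha$, whose entries are $\frac\eta B(1-\eta\lambda)^u$ for $0\le u<N/B$, each repeated $B$ times. Summing geometric series gives
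$$\sum_n\alpha_n=\frac{1-R}\lambda,\qquad N\lambda^2|\alpha|^2=\gamma(1-R^2).$$

The triangle inequality gives $|a|\le|\alpha|(1-R^M)/(1-R)$, with equality when all epochs use the same order. This proves the first formula and its maximality.

For reshuffling, split each $\alpha^{(i)}$ into its constant component and the orthogonal remainder. The constant components contribute $(1-R^M)^2$ to $\varphi$. The remainders are independent and centered, so they contribute
$$\big(\gamma(1-R^2)-(1-R)^2\big)\sum_{i<M}R^{2i}.$$
Adding the two gives the second formula. ∎
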